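# Sharp Thresholds for Synchronous Interference Pricing in Multi-channel Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the users of a multi-channel wireless network can all respond to fresh interference prices at the same time, with no step size, when their utilities are achievable rates. The answer involves three universal constants. For any number of users and channels, a round of updates cannot lower the weighted sum rate if every link that changes power has SINR at least $\sqrt2-1$ before and after the round. The iterates converge if this eventually holds with a fixed margin. If links may also switch on and off, the iterates converge provided that eventually every active link has SINR at least the golden ratio. For two equally weighted users, no SINR condition is needed: the iterates converge from every starting point whenever each transmitter's cross gain is less than half of its direct gain on every channel. In each case the limit is a Kuhn–Tucker point, which need not be globally optimal. We show that none of the three constants can be improved. With three users, or with two users of unequal weight, oscillation occurs for arbitrarily small cross gains.

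## 1 Introduction

Interference pricing lets the transmitters of a wireless network account for the harm they cause one another. In the primal asynchronous distributed pricing (PADP) algorithm of Huang, Berry and Honig [1], each receiver announces its marginal loss from interference on each channel. Each transmitter then allocates its power to maximize its utility less its payments. The numerical study of PADP in [1] uses rate utilities and lets all users update together. The algorithm is reported to converge in most cases, although the convergence theorems of [1] for rate utilities are confined to two users.

Here we ask what the exceptional cases have in common. Synchronous pricing can oscillate because all users flee an expensive channel at once. We show that, regardless of the size of the network and of its gains, persistent oscillation requires a link that transmits at low Signal-to-Interference plus Noise Ratio (SINR). We determine exactly how low. We also find the exact bound on the cross gains that excludes oscillation at every noise level for two equally weighted users.

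In related work, convergence for utilities at least as concave as the logarithm is obtained in [1, 2] from supermodular game theory. For rate utilities, Theorem 4 of [1] treats two users, two channels and special initial conditions. Theorem 5 of [1] treats two equally weighted users whose normalized cross gains are below a constant that depends on the number of channels, the noise and the power budgets. Shi, Berry and Honig [3] prove monotonic convergence for any number of users who update *one at a time* with current prices. Their proof uses the convexity of the rate in the interference, a fact that we also use. Closely related priced water-filling steps appear in [4, 5].

Scutari et al. [6] allow simultaneous updates. They require a diminishing step size, or a step size and proximal term compatible with a global Lipschitz constant of the gradient. The gradient method of [7] likewise needs curvature bounds. Other parallel methods replace the update rule by the maximization of a lower bound on the sum rate [8, 9]. Khan [10] recently identified the tightest such bound that is linear in the interference. We leave the rule of [1] unchanged, and that rule does not maximize a lower bound.

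Our results for rate utilities and synchronous updates are as follows. To our knowledge these thresholds have not appeared before.

- **Half a bit.** A round cannot decrease the weighted sum rate if every link that changes power has SINR at least $\sqrt2-1$ before and after it. This is a rate of half a bit per channel use. The iterates converge if the condition eventually holds with a fixed margin (Theorem 3).
- **The golden ratio.** The iterates converge if eventually every link is, at each time, either silent or at SINR at least $(1+\sqrt5)/2$ (Theorem 5).
- **Half the direct gain.** Two equally weighted users converge from every starting point if each transmitter's cross gain is less than half of its direct gain on every channel (Theorem 6). The bound does not depend on the number of channels, the noise or the budgets.

The first two statements are conditions on the trajectory; Corollary 4 gives consequences that can be checked in advance. All limits are Kuhn–Tucker (KKT) points and need not be global optima. Theorem 7 shows that all three constants are sharp. It also shows that the last statement fails, for any positive bound on the cross gains, with three users or with unequal weights. This separates pricing from iterative water-filling without prices, for which small cross gains suffice at every noise level [11].

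## 2 System Model

We use the model of [1], with $M$ users and $K$ channels. A *link* is a pair $(i,k)$ consisting of a user and a channel. The gain from transmitter $i$ to receiver $j$ on channel $k$ is $h_{ij}^k\ge0$, with $h_{ii}^k>0$, and the noise power is $n_0^k>0$. The signal power, the noise plus interference, and the SINR of link $(i,k)$ are

$$x_i^k=h_{ii}^kp_i^k,\qquad J_i^k=n_0^k+\sum_{j\ne i}h_{ji}^kp_j^k,\qquad \gamma_i^k=x_i^k/J_i^k .$$

Given weights $\theta_i>0$, the problem is

$$\max_{\boldsymbol p\in\mathcal P}\;R(\boldsymbol p)=\sum_{i,k}\theta_i\log(1+\gamma_i^k). \tag{P1}$$

Here $\mathcal P=\prod_i\mathcal P_i$, where $\mathcal P_i$ is defined by $\sum_kp_i^k\le P_i^{\max}$ and $p_i^k\ge P_i^{\min}$. We assume $0\le KP_i^{\min}<P_i^{\max}$, so the Lagrange multipliers at a KKT point are unique. The multiplier of the constraint $p_i^k\ge P_i^{\min}$ is denoted by $\lambda_i^k$.

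**Algorithm 1** Synchronous PADP

1. *Initialization:* choose any $\boldsymbol p(0)\in\mathcal P$. Steps 2 and 3 form one *round* and are repeated.
2. *Price Update:* every link announces $\pi_i^k=\theta_ix_i^k\big/\big(J_i^k(J_i^k+x_i^k)\big)$.
3. *Power Update:* simultaneously, every user $i$ moves to the maximizer over $\boldsymbol q\in\mathcal P_i$ of
$$\sum_k\Big(\theta_i\log\big(1+h_{ii}^kq^k/J_i^k\big)-q^k\sum_{j\ne i}\pi_j^kh_{ij}^k\Big).$$

The objective in step 3 is strictly concave, so a round defines a continuous map $\mathcal W:\mathcal P\to\mathcal P$. Its fixed points are the KKT points of Problem P1 [1, Lemma 2]. Primes denote values after a round, so that $\boldsymbol p'=\mathcal W(\boldsymbol p)$. We drop link indices when no confusion can arise.

Our analysis assigns to each link the quantity

$$\Delta=\log\Big(1+\frac{x'}{J'}\Big)-\log\Big(1+\frac xJ\Big)-\frac{x'-x}{J+x'}+\frac{x\,(J'-J)}{J(J+x)} . \tag{1}$$

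The third term uses the *new* signal power and the *old* interference, as the transmitter does in step 3.

**Lemma 1** *In every round, $R(\boldsymbol p')-R(\boldsymbol p)\ge\sum_{i,k}\theta_i\Delta_i^k$. A link whose power does not change has $\Delta\ge0$.*

*Proof.* Let

$$g_i^k=\frac{\theta_ih_{ii}^k}{J_i^k+(x_i^k)'}-\sum_{j\ne i}\pi_j^kh_{ij}^k .$$

Optimality in step 3 says that $\boldsymbol g$ lies in the normal cone of $\mathcal P$ at $\boldsymbol p'$. Summing over links,

$$0\le\boldsymbol g\cdot(\boldsymbol p'-\boldsymbol p)=\sum\Big(\theta\,\frac{x'-x}{J+x'}-\pi\,(J'-J)\Big)=R(\boldsymbol p')-R(\boldsymbol p)-\sum\theta\Delta .$$

If $x'=x$, then $\Delta\ge0$ is the tangent inequality for the convex function $J\mapsto\log(1+x/J)$. ∎

To pass from ascent to convergence we use two standard results. The first is that a subanalytic function $f$ with closed domain, continuous on that domain, satisfies

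$$|f(\boldsymbol p)-f(\bar{\boldsymbol p})|^\eta\le C\operatorname{dist}(0,\partial f(\boldsymbol p)) \tag{2}$$

near each critical point $\bar{\boldsymbol p}$, for some $\eta\in(0,1)$ and $C>0$ [12, Theorem 3.1]. The second is that, for such an $f$, a bounded sequence converges to a critical point if, for some $c,C>0$ and all $t$,

$$f(\boldsymbol p(t+1))\le f(\boldsymbol p(t))-c\|\boldsymbol p(t+1)-\boldsymbol p(t)\|^2,$$

$$\operatorname{dist}\big(0,\partial f(\boldsymbol p(t+1))\big)\le C\|\boldsymbol p(t+1)-\boldsymbol p(t)\|$$

[13, Theorem 2.9].

**Lemma 2** *If there is $c>0$ such that $R(\boldsymbol p')-R(\boldsymbol p)\ge c\|\boldsymbol p'-\boldsymbol p\|^2$ in all sufficiently late rounds, then $\boldsymbol p(t)$ converges to a KKT point.*

*Proof.* Let $f=-R$ on $\mathcal P$ and $f=+\infty$ elsewhere. Since $R$ is analytic near the polytope $\mathcal P$, the results above apply to $f$. Its critical points are the KKT points. The vector $\boldsymbol g-\nabla R(\boldsymbol p')$ belongs to $\partial f(\boldsymbol p')$. It is a smooth function of $(\boldsymbol p,\boldsymbol p')$ that vanishes when $\boldsymbol p=\boldsymbol p'$, so its norm is at most $C\|\boldsymbol p'-\boldsymbol p\|$. ∎

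## 3 Convergence of Synchronous Pricing

We first bound $\Delta$ one link at a time, which gives conditions on the SINRs. We then bound the sum of the two terms that share a channel in a two-user network, which gives a condition on the gains. Throughout, $D(t)=t-1-\log t\ge0$.

### 3.1 Any Number of Users

Call a round *$\gamma_0$-safe* if every link whose power changes has SINR at least $\gamma_0$ both before and after the round. Nothing is required of links that remain silent or remain at their minimum power.

**Theorem 3** *Consider any network with rate utilities.*

*(a) A $(\sqrt2-1)$-safe round does not decrease $R$.*

*(b) If, for some $\gamma_0>\sqrt2-1$, all sufficiently late rounds are $\gamma_0$-safe, then Algorithm 1 converges to a KKT point.*

The coefficient of relative risk aversion of the rate utility is $G(\gamma)=\gamma/(1+\gamma)$. In the terminology of [1], the threshold is therefore $G=1-1/\sqrt2$. This is well below the range $[1,2]$ on which the general convergence results of [1] rest.

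*Proof.* Let $\gamma_0\ge\sqrt2-1$, and consider a link with $\gamma,\gamma'\ge\gamma_0$. Put

$$y=\sqrt{\gamma/\gamma'},\qquad \sigma=\frac{J+x'}{J+x},\qquad \nu=\frac{G(\gamma)}{G(\gamma')} .$$

The first two terms of (1) sum to $\log\nu-2\log y$, and the third is $1/\sigma-1$. Since $J'/J=((1+\gamma)\sigma-1)/\gamma'$, the fourth is $y^2\sigma-\nu$. Hence

$$\Delta=\frac{(1-y\sigma)^2}{\sigma}+2D(y)-D(\nu). \tag{3}$$

Fix $\gamma'$ and regard $\gamma=\gamma'y^2$ and $\nu$ as functions of $y$. Using $\nu-1=(y^2-1)/(1+\gamma)$, we find

$$\frac{d}{d\log y}D(\nu)=\frac{2(y^2-1)}{(1+\gamma)^2}=\frac{1+y}{(1+\gamma)^2}\cdot\frac{d}{d\log y}\,2D(y).$$

We claim that the factor $(1+y)/(1+\gamma)^2$ is at most $\kappa=2/(1+\gamma_0)^2\le1$ whenever $\gamma,\gamma'\ge\gamma_0$. This is clear for $y\le1$. For $y\ge1$, the inequality $G(\gamma_0)>1/4$ gives

$$\Big(\frac{1+\gamma}{1+\gamma_0}\Big)^2\ge\frac{1+\gamma_0y^2}{1+\gamma_0}=1+G(\gamma_0)(y^2-1)\ge\frac{1+y}2 .$$

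Integrating from $y=1$ yields $D(\nu)\le2\kappa D(y)$, and so

$$\Delta\ge\frac{(1-y\sigma)^2}{\sigma}+2(1-\kappa)D(y)\ge0. \tag{4}$$

Part (a) now follows from Lemma 1.

In part (b) we have $\kappa<1$, and $y$ and $\sigma$ range over compact subsets of $(0,\infty)$. There $D(y)$ is at least a positive multiple of $(1-y)^2$. Also,

$$\frac{|x'-x|}{J+x}=|\sigma-1|\le\frac{|1-y\sigma|+|1-y|}{y}.$$

Thus (4) gives $\Delta\ge c(x'-x)^2$, with $c>0$ depending only on the network and on $\gamma_0$. Lemmas 1 and 2 complete the proof. ∎

**Corollary 4** *(a) If every link has SINR greater than $\sqrt2-1$ at every profile in $\mathcal P$, then Algorithm 1 converges to a KKT point from every starting point.*

*(b) Let $\boldsymbol p^*$ be a strict local maximizer of Problem P1 at which every link has either $\gamma_i^k>\sqrt2-1$ or $\lambda_i^k>0$. Then $\boldsymbol p^*$ is an asymptotically stable fixed point of Algorithm 1.*

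*Proof.* Part (a) follows from Theorem 3(b) and the compactness of $\mathcal P$.

For (b), let $\mathcal F\subset\mathcal P$ be the face on which all links with $\lambda_i^k>0$ are at minimum power. The active constraints at $\boldsymbol p^*$ are linearly independent, so the multipliers in step 3 are continuous at $\boldsymbol p^*$. Hence $\mathcal W$ maps a neighborhood of $\boldsymbol p^*$ into $\mathcal F$. Moreover, every round that starts in $\mathcal F$ near $\boldsymbol p^*$ is $\gamma_0$-safe for a fixed $\gamma_0>\sqrt2-1$. By (2), all KKT points near $\boldsymbol p^*$ have the value $R(\boldsymbol p^*)$, so $\boldsymbol p^*$ is an isolated KKT point.

Given a small $\varepsilon>0$, choose $\varepsilon_1\in(0,\varepsilon)$ so that $\mathcal W$ maps the $\varepsilon_1$-ball about $\boldsymbol p^*$ into the $\varepsilon$-ball. Choose $R_1<R(\boldsymbol p^*)$ such that $R\le R_1$ at all feasible points whose distance from $\boldsymbol p^*$ lies in $[\varepsilon_1,\varepsilon]$. By Theorem 3(a), the set

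$$\{\boldsymbol p\in\mathcal F:\ \|\boldsymbol p-\boldsymbol p^*\|<\varepsilon_1,\ R(\boldsymbol p)>R_1\}$$

is invariant. It contains $\mathcal W(\boldsymbol p)$ for all $\boldsymbol p$ close enough to $\boldsymbol p^*$. This proves stability, and Theorem 3(b) gives convergence to $\boldsymbol p^*$. ∎

Theorem 3 does not cover users that hop between channels, since a link that switches on or off has zero SINR at one end of the round. Hopping has a different threshold, the golden ratio $\varphi=(1+\sqrt5)/2$.

**Theorem 5** *Consider any network with rate utilities. If at all sufficiently late times every link has SINR either zero or at least $\varphi$, then Algorithm 1 converges to a KKT point.*

Equivalently, on every trajectory that fails to converge, some link transmits infinitely often at a positive SINR below $\varphi$ (about 2.1 dB).

*Proof.* Let $\omega=1-\log(1+\varphi)$, and let $\varepsilon>0$ be the minimum over links of $n_0^k/(n_0^k+h_{ii}^kP_i^{\max})$. Consider a late round.

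If a link switches on, so that $x=0<x'$, then

$$\Delta=\log(1+\gamma')-1+\frac J{J+x'}\ge-\omega+\varepsilon .$$

If a link switches off, so that $x'=0<x$, then

$$\Delta=\frac{\gamma^2}{1+\gamma}-\log(1+\gamma)+G(\gamma)\frac{J'}J\ge\omega .$$

Indeed, $\gamma^2/(1+\gamma)-\log(1+\gamma)$ is increasing for $\gamma\ge\varphi$, and it equals $\omega$ at $\gamma=\varphi$ because $\varphi^2=1+\varphi$. Every other link has $\Delta\ge0$, by (4) or by Lemma 1.

It follows that the bounded function

$$R(\boldsymbol p)+\omega\sum_{i,k}\theta_i\,\mathbf 1\{p_i^k>0\}$$

never decreases in late rounds. It increases by at least $\varepsilon\min_i\theta_i$ whenever a link switches on. So links switch on, and hence off, only finitely often. After the last switch every round is $\varphi$-safe, and Theorem 3(b) applies. ∎

### 3.2 Two Users

When SINRs are low, $\Delta$ can be negative. For two equally weighted users with moderate cross gains, a negative term on one link is always outweighed by the term of the other link on the same channel.

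**Theorem 6** *Consider two users with $\theta_1=\theta_2$, any number of channels, and any noise powers and power constraints. Suppose that*

$$h_{12}^k\le\tfrac12h_{11}^k\quad\text{and}\quad h_{21}^k\le\tfrac12h_{22}^k\qquad\text{for all }k. \tag{5}$$

*Then $R$ strictly increases in every round that does not start at a KKT point. If the inequalities in (5) are strict, then Algorithm 1 converges to a KKT point from every starting point.*

Condition (5) compares each cross gain with the direct gain of the same transmitter. Theorem 5 of [1] compares it with the direct gain of the same receiver. The two ratios agree when $h_{11}^k=h_{22}^k$. The constant $1/2$ also appears in the condition of Zhao and Pottie [14] for frequency division to be optimal, which concerns the optimizer rather than the dynamics.

Theorem 5 of [1] also yields a unique optimum. No bound that is independent of the power budgets can do so. For example, take two channels with unit noise and unit direct gains, cross gains $\alpha>0$, zero minimum powers and budgets $P$. Both non-overlapping full-power allocations are fixed points as soon as $(1+\alpha P)^2>1+P$.

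*Proof.* Fix a channel and scale its noise power to one. Then $J_1=1+ax_2$ and $J_2=1+bx_1$, where $a=h_{21}/h_{22}$ and $b=h_{12}/h_{11}$ are at most $1/2$. Let $S=\Delta_1+\Delta_2$. We show that $S>0$ for all nonnegative $(x_1,x_2)\ne(x_1',x_2')$. By Lemma 1, this proves the first assertion.

*Change of variables.* Define

$$T_i=J_i+x_i,\quad A_i=\frac{T_i}{J_i}\ge1,\quad u_i=\frac{x_i'-x_i}{T_i},\quad r_1=\frac{aT_2}{T_1},\quad r_2=\frac{bT_1}{T_2}.$$

Let $z_i=(J_i'-J_i)/T_i$, so that $z_1=r_1u_2$ and $z_2=r_2u_1$. With $d(t)=t-\log(1+t)$, equation (1) becomes

$$\Delta_i=\frac{u_i^2}{1+u_i}+d(A_iz_i)-d(u_i+z_i). \tag{6}$$

Since $x_i'\ge0$ and $J_i'>0$, we have $A_i\ge1/(1+u_i)$ and $A_iz_i>-1$.

Note that $r_1r_2=ab\le1/4$. By symmetry we may assume $r_1\ge r_2$, so $r_2\le1/2$. Put $s=1-r_1$. Then

$$sT_1=(1-a)+(1-ab)x_1\ge aJ_2,$$

which gives $s>0$ and $A_2\ge r_1/s$.

Let $\delta=\max(r_1+r_2-1,0)$ and $\tau=2r_1-1$. If $r_1+r_2\ge1$, then $0\le\tau<r_1<1$ and $r_2\ge s$. In that case

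$$\delta\le\frac{\tau^2}{4r_1}\le\frac\tau4,\qquad (A_2-1)r_2\ge\tau,\qquad (A_2^2-1)r_2^2\ge r_1^2-s^2=\tau. \tag{7}$$

In all cases $\delta<1/4$.

*Case 1: $u_1u_2\le0$.* Here $u_i+z_i$ lies between $u_i$ and $z_i$. Since $d$ is convex and nonnegative with $d(0)=0$, we have $d(u_i+z_i)\le d(u_i)+d(z_i)$ and $d(z_i)\le d(A_iz_i)$. Hence

$$\Delta_i\ge \frac{u_i^2}{1+u_i}-d(u_i)=D\Big(\frac1{1+u_i}\Big),$$

which is positive unless $u_i=0$.

*Case 2: $u_1,u_2>0$.* Put $U=u_1/(1+u_1)$ and $V=u_2/(1+u_2)$. From (6), $S\ge F(r_1,r_2)+X$, where

$$F(r_1,r_2)=\log\Big(1+\frac{u_1}{1+r_1u_2}\Big)+\log\Big(1+\frac{u_2}{1+r_2u_1}\Big)-U-V$$

and $X=d(A_2z_2)-d(z_2)\ge0$.

Suppose first that $r_1+r_2\le1$. The inequality $\log(1+t)>t/(1+t/2)$ and the Cauchy–Schwarz inequality give

$$F+U+V>\frac{u_1}{1+r_1u_2+u_1/2}+\frac{u_2}{1+r_2u_1+u_2/2}\ge\frac{(u_1+u_2)^2}{u_1+u_2+(u_1+u_2)^2/2}.$$

The right side equals $U+V+(U-V)^2/(2-U-V)$. Therefore $F>\frac12(U-V)^2$.

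Now suppose that $\delta>0$. Since $\partial F/\partial r_2\ge-u_1V$, the bound just proved, applied at $(r_1,s)$, gives

$$F(r_1,r_2)>\tfrac12(U-V)^2-\delta u_1V .$$

By (7), and because $A_2/(A_2^2-1)\le1/(A_2-1)$,

$$X=\int_{z_2}^{A_2z_2}\frac{t\,dt}{1+t}\ge\frac{(A_2^2-1)r_2^2u_1^2}{2(1+A_2r_2u_1)}\ge\frac{\tau u_1^2}{2(1+u_1)}\ge2\delta u_1U .$$

Thus $S>\frac12(U-V)^2-\delta u_1(V-2U)$. If $V\le2U$ we are done. Otherwise $U<1/2$ and $u_1<2U$, so

$$\delta u_1(V-2U)\le\tfrac12U(V-2U)\le\tfrac18(V-U)^2 ,$$

and again $S>0$.

*Case 3: $u_1,u_2<0$.* Now put $U=-u_1$ and $V=-u_2$, both in $(0,1)$. Let $\ell(t)=d(-t)=\sum_{m\ge2}t^m/m$. For $0\le z<1-U$ we have the identity

$$\ell\Big(\frac z{1-U}\Big)-\ell(U+z)=-\ell(U)-\frac{zU}{1-U}.$$

Apply this identity to both links in (6), using $A_1\ge1/(1-U)$ and $A_2\ge1/(1-V)$. This gives

$$S\ge\sum_{m\ge2}\Big[\Big(1-\frac1m\Big)(U^m+V^m)-r_1U^{m-1}V-r_2UV^{m-1}\Big]+Y, \tag{8}$$

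where

$$Y=\ell(A_2r_2U)-\ell\Big(\frac{r_2U}{1-V}\Big)\ge\frac12\Big(A_2^2-\frac1{(1-V)^2}\Big)r_2^2U^2\ge0 .$$

Let $\rho=\max(r_1,1/2)$, so that $r_1\le\rho$ and $r_2\le1-\rho+\delta$. The $m$th bracket in (8) is then at least $E_m-\delta UV^{m-1}$, where

$$E_m=\Big(1-\frac1m\Big)(U^m+V^m)-\rho U^{m-1}V-(1-\rho)UV^{m-1}.$$

We have $E_2=\frac12(U-V)^2$, and we claim that $E_m>\frac14UV^{m-1}$ for $m\ge3$. Since $E_m$ is affine in $\rho$, it suffices to check $\rho=1/2$ and $\rho=1$. Write $t=U/V$.

- For $\rho=1/2$, the inequality $t^{m-1}+t\le t^m+1$ gives $E_m/V^m\ge(\frac12-\frac1m)(t^m+1)$. This exceeds $t/4$, because $t^m+1>t$ for $m\ge4$ and $t^3+1>3t/2$.
- For $\rho=1$, the function $E_m/V^m$ has derivative $(m-1)t^{m-2}(t-1)$. Its unique minimum is $1-2/m\ge1/3$, attained at $t=1$. So it exceeds $t/4$ for $t\le4/3$. For $t\ge4/3$ its derivative exceeds $1/4$.

Summing over $m$,

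$$S>\frac12(U-V)^2+UV\,\frac{V/4-\delta}{1-V}+Y. \tag{9}$$

If $V\ge4\delta$ we are done. Otherwise $V<\tau$ by (7), so $1-V>2s$. With $A_2\ge r_1/s$ and $r_2\ge s$, this gives

$$Y\ge\tfrac12\big(r_1^2-\tfrac14\big)U^2=\tfrac18(2\tau+\tau^2)U^2\ge(\delta+2\delta^2)U^2 .$$

The middle term of (9) is at least $-\delta UV$, since $\delta<1/4$. Hence $S>\frac12\big(V-(1+\delta)U\big)^2\ge0$. This proves the first assertion.

*Convergence.* Now let $ab<1/4$. Expanding (6) to second order,

$$2S=\big(1+(A_2^2-1)r_2^2\big)u_1^2+\big(1+(A_1^2-1)r_1^2\big)u_2^2-2(r_1+r_2)u_1u_2+O(\|u\|^3),$$

uniformly over the feasible powers. The quadratic form is positive definite if $r_1+r_2<1$. If $r_1+r_2\ge1$, then $r_1r_2<1/4$ forces $\tau>0$. The form is again positive definite, by (7) and the inequality $(1+\tau/4)^2<1+\tau$.

By compactness, $S\ge c\|x'-x\|^2$ for some $c>0$ when $x'$ is near $x$. Away from the diagonal, $S$ has a positive minimum. So a bound of the same form holds for all pairs of feasible powers, and Lemmas 1 and 2 give convergence. ∎

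The proof works one channel at a time. Theorem 6 therefore also covers any number of users if, on each channel, they split into non-interacting groups, each a single user or an equally weighted pair satisfying (5). The groups may differ from channel to channel.

## 4 Oscillating Networks

We now show that the three constants cannot be improved, and that both restrictions in Theorem 6 are needed. An *attracting cycle* means an asymptotically stable orbit of $\mathcal W$ of minimal period two. In its presence the algorithm fails to converge for a relatively open set of starting points.

**Theorem 7** *Each of the following occurs with two identical channels, unit noise and unit direct gains.*

*(a) For every $\gamma_0<\sqrt2-1$, there is a network of four equally weighted users that has an attracting cycle, although $R$ is strictly concave on $\mathcal P$ and all SINRs exceed $\gamma_0$ throughout $\mathcal P$. There is also a network of four equally weighted users, with zero minimum powers, that has an unstable strict local maximizer at which all SINRs exceed $\gamma_0$.*

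*(b) For every $\gamma_0<\varphi$, there is a network of two equally weighted users with an attracting cycle on which every SINR is either zero or greater than $\gamma_0$.*

*(c) For every $\alpha>1/2$, there is a network of two equally weighted users with cross gains $\alpha$ that has an attracting cycle.*

*(d) For every $\xi>0$ and all weights $\theta_1>\theta_2$, there is a two-user network with cross gains in $(0,\xi]$ that has an attracting cycle. The same holds for three equally weighted users.*

*Proof.* Parts (a)–(c) use one family of networks. Take $M$ users with $\theta_i=1$, cross gains $\alpha/(M-1)$, $P_i^{\min}=L$ and $P_i^{\max}=H+L$, where $H>L\ge0$. If all users put power $q$ on a channel, each pays

$$c(q)=\frac{\alpha q}{(1+\alpha q)(1+(1+\alpha)q)}$$

per unit of power on that channel. Suppose that every user has the allocation $(H,L)$, and that

$$\max\Big\{0,\ \frac1{1+\alpha H+L}-c(H)\Big\}<\frac1{1+\alpha L+H}-c(L). \tag{10}$$

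Then every user moves to $(L,H)$, with both active constraints having positive multipliers. Since (10) is strict, $\mathcal W$ is constant near this profile. The channels are identical, so we obtain an attracting cycle.

*(a)* Take $M=4$, $\alpha=1$ and $H=1/\sqrt2$. Then $1/c(q)=1/q+3+2q$, so $c$ is increasing on $(0,H]$. For $0<L<H$ this gives

$$c(L)<c(H)=\frac1{3+2\sqrt2}<\frac1{1+H+L},$$

and (10) follows. Every feasible SINR is at least $L/(1+H)$, which tends to $\sqrt2-1$ as $L\uparrow H$.

Let $B$ be the matrix of cross gains, whose eigenvalues are $1$ and $-1/3$. When all powers equal $H$, we have $(J+x)/J=\sqrt2$. The Hessian of $R$ on each channel is then a positive multiple of $2B^2-(I+B)^2$, whose eigenvalues are $-2$ and $-2/9$. So $R$ is strictly concave on $\mathcal P$ when $L$ is close to $H$.

For the second network, keep these gains and take $P_i^{\min}=0$ and $P_i^{\max}=2q$, with $q$ slightly below $1/\sqrt2$. The uniform profile is a KKT point with budget multipliers $1/(1+2q)-c(q)>0$. By the Hessian computation, it is a strict local maximizer. Its SINRs equal $q/(1+q)$, which tends to $\sqrt2-1$ as $q\uparrow1/\sqrt2$.

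If all users have the allocation $(q+\varepsilon,q-\varepsilon)$, they move to $(q+\varepsilon',q-\varepsilon')$, where

$$\frac1{1+2q+\varepsilon+\varepsilon'}-c(q+\varepsilon)=\frac1{1+2q-\varepsilon-\varepsilon'}-c(q-\varepsilon).$$

At $\varepsilon=0$ this gives $d\varepsilon'/d\varepsilon=-1-(1+2q)^2\,\frac{dc}{dq}<-1$. The maximizer is therefore unstable.

*(b) and (c)* Take $M=2$ and $L=0$. Condition (10) becomes $(1+H)^2<(1+\alpha H)(1+(1+\alpha)H)$, that is,

$$(2\alpha-1)+(\alpha^2+\alpha-1)H>0 .$$

For $\alpha>1/2$ this holds when $H$ is small, which proves (c). For $\alpha=1/\varphi$ it holds for every $H$. The nonzero SINR on the cycle is $H/(1+\alpha H)$, which tends to $\varphi$ as $H\to\infty$. This proves (b).

*(d)* Take $h_{21}^k=a\in(0,\xi)$, $h_{12}^k=0$ and zero minimum powers. Choose $\varepsilon>0$ with $1+2\varepsilon<\theta_1/\theta_2$, and let $H=(1+\varepsilon)L$. Give user 1 the budget $P$ and user 2 the budget $H+L$. Start from $\boldsymbol p_1=(P,0)$ and $\boldsymbol p_2=(H,L)$.

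User 1 pays nothing. It moves to $(0,P)$, with positive multipliers, if $P<a(H-L)$. User 2 pays nothing on channel 2. When its current power on channel 1 is $q$, it pays

$$\tilde c(q)=\frac{\theta_1aP}{(1+aq)(1+aq+P)}$$

per unit of power there. It therefore moves to $(L,H)$ if

$$\tilde c(H)=\frac{\theta_2(H-L)}{(1+L)(1+H)} . \tag{11}$$

At $P=0$ the left side of (11) is zero. At $P=a(H-L)$, the ratio of the left side to the right side tends to $\theta_1/(\theta_2(1+2\varepsilon))>1$ as $L\to\infty$. Hence, for large $L$, some $P\in(0,a(H-L))$ satisfies (11). Since the channels are identical, we obtain a cycle.

Near this cycle, after one round, user 1 occupies a single channel and both budgets are exhausted. The only remaining variable is the power $q$ of user 2 on the channel occupied by user 1. Its next value $q^+$ satisfies

$$\frac{\theta_2}{1+H+L-q^+}-\tilde c(q)=\frac{\theta_2}{1+q^+}.$$

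At $q=H$ we have $|d\tilde c/dq|<2\tilde c(H)/H$. By (11),

$$\Big|\frac{dq^+}{dq}\Big|<\frac{2\tilde c(H)/H}{\theta_2\big((1+L)^{-2}+(1+H)^{-2}\big)}\le\frac{H-L}H<1 .$$

So the cycle is attracting.

For three users, replace user 1 by two copies of weight $\theta_2$ that do not interfere with each other. User 2 then pays as if $\theta_1=2\theta_2$, and the same argument applies.

Finally, the positivity of the multipliers and the contraction of the scalar map persist under small changes of the gains. The zero cross gains can therefore be replaced by small positive ones. ∎

In the construction for (d), before the final perturbation, user 2 receives no interference. Iterative water-filling without prices then stops after two rounds, so the oscillation is caused by the prices themselves.

## 5 Conclusions

We have determined three sharp thresholds for undamped synchronous interference pricing with rate utilities. For any number of users and channels, the algorithm converges to a KKT point if the links that keep changing power stay above SINR $\sqrt2-1$ by a fixed margin. If links may switch on and off, it suffices that all active links eventually stay at or above the golden ratio. For two equally weighted users, cross gains below half of the transmitter's direct gain suffice at every noise level. No such bound on the gains exists for three users or for unequal weights.

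The thresholds are sharp in the worst case, and a particular network may converge while violating them. They suggest that any damping of the algorithm could be confined to links with low SINR. Whether a local rule of this kind can guarantee convergence in every network is left open.

## References

[1] J. Huang, R. Berry, and M. L. Honig, "Distributed interference compensation for multi-channel wireless networks," in *Proceedings of the Allerton Conference on Communication, Control, and Computing*, 2005.

[2] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE Journal on Selected Areas in Communications*, vol. 24, no. 5, 2006.

[3] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," in *Proceedings of IEEE International Symposium on Information Theory*, 2009.

[4] W. Yu, "Multiuser water-filling in the presence of crosstalk," in *Proceedings of the Information Theory and Applications Workshop*, 2007.

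[5] F. Wang, M. Krunz, and S. Cui, "Price-based spectrum management in cognitive radio networks," *IEEE Journal of Selected Topics in Signal Processing*, vol. 2, no. 1, 2008.

[6] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Transactions on Signal Processing*, vol. 62, no. 3, 2014.

[7] S. Wesemann and G. Fettweis, "Distributed asynchronous optimization framework for the MISO interference channel," arXiv:1404.3525, 2014.

[8] J. Papandriopoulos and J. S. Evans, "SCALE: A low-complexity distributed protocol for spectrum balancing in multiuser DSL networks," *IEEE Transactions on Information Theory*, vol. 55, no. 8, 2009.

[9] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Transactions on Signal Processing*, vol. 59, no. 9, 2011.

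[10] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," arXiv:2610.37794, 2026.

[11] G. Scutari, D. P. Palomar, and S. Barbarossa, "Asynchronous iterative water-filling for Gaussian frequency-selective interference channels," *IEEE Transactions on Information Theory*, vol. 54, no. 7, 2008.

[12] J. Bolte, A. Daniilidis, and A. Lewis, "The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems," *SIAM Journal on Optimization*, vol. 17, no. 4, 2007.

[13] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Mathematical Programming*, vol. 137, 2013.

[14] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758, 2011.
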